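# Throughput-Fairness Tradeoff of Random Access: Order-Optimal Design for Anonymous Finite-State Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random access network can approach throughput 1 by letting each winner keep the channel, at the price of short-term fairness. If Jain's index over $T$ slots must be at least $1-\delta$, the bandit-based schemes of Zhao and Dai lose throughput of order $\sqrt{n/(\delta T)}$ with local rewards and $n/(\delta T)$ with global rewards. This paper studies the smallest loss that any scheme can achieve. The $n$ nodes are saturated and anonymous, know $n$, share a slot counter and the feedback history, and have $S$ private states each. The index is averaged over window positions. For $n\ge64$ and $\delta\le1/4$, the optimal loss, capped at 1, has order $n/(\delta T)$ if $S=2$, and order $\frac nT\big(1+\frac1{\sqrt{S\delta}}\big)$ if $3\le S\le\sqrt n/8$. If $2\lceil\sqrt n\rceil\le S\le n/2$, it has order $n/T$, provided that $\delta$ exceeds a constant multiple of $n^2/(ST^2)$. Global rewards attain all three orders, and local rewards attain the second within a factor $O(\log(T/\delta))$.

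## I. Introduction

In a random access network, nodes decide for themselves when to transmit. Slots are lost to collisions and to silence, and slotted Aloha with many nodes delivers only about $e^{-1}$ packets per slot. The loss can be made small by letting a successful node send many packets in a row, but the other nodes then wait a long time. The design problem is therefore to maximize throughput subject to fairness over a given period.

### A. Throughput and Short-Term Fairness of Random Access

Zhao and Dai [1] studied this problem for two multi-armed-bandit schemes. With MTOA-L, a node is rewarded for its own success. With MTOA-G, it is rewarded for any success in the network. Their Theorems 1 and 2 give the throughput and, through a renewal approximation, Jain's index [2] for a family of backoff strategies that contains both. Suppose that the index over $T$ slots must be at least $1-\delta$. For large $n$ and small loss, their formulas give the throughput losses

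$$
\varepsilon_{\text{MTOA-L}}\approx\sqrt{\frac{8n}{\delta T}},\qquad \varepsilon_{\text{MTOA-G}}\approx\frac{(e-1)n}{\delta T}. \tag{1}
$$

These values come from tuning parameters within one family. No bound is given for other strategies.

Related work treats different settings. Xie and Weber [3] optimized the tradeoff for the long-run rates of Aloha. Szczech et al. [4] showed by simulation that bandits which do not know $n$ can attain good short-term fairness at throughput near $e^{-1}$. Park and van der Schaar [5] showed that one slot of memory gives throughput near 1 with large delay, and that $n-1$ slots of memory suffice to reach a time-division schedule. The learning of such schedules is studied further in [6], [7].

A time-division schedule removes the tradeoff, but each node must remember which of $n$ positions is its own. The best strategies in [1] use only two or three private states. To our knowledge, the optimal tradeoff has not been determined for such small numbers of states, or between the two extremes.

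### B. Optimizing the Tradeoff over All Finite-State Schemes

We consider all schemes for $n$ saturated, anonymous nodes with $S$ private states each. Information common to all nodes, such as $n$, the slot index and the feedback history, is not counted in $S$. Let $\varepsilon^*$ be the least throughput loss for which the mean index over sliding windows of $T$ slots is at least $1-\delta$. For $n\ge64$ and $\delta\le1/4$, Theorem 4 shows that, up to absolute constants and a cap at 1,

$$
\varepsilon^*\asymp
\begin{cases}
\dfrac{n}{\delta T}, & S=2,\\[2mm]
\dfrac nT\Big(1+\dfrac1{\sqrt{S\delta}}\Big), & 3\le S\le \sqrt n/8,\\[2mm]
\dfrac nT, & 2\lceil\sqrt n\rceil\le S\le n/2,\ \ \delta\ge \dfrac{2\cdot10^4\,n^2}{ST^2}.
\end{cases}
\tag{2}
$$

Thus the law of MTOA-G has the best order possible with two states. A third state reduces the loss by a factor of order $1/\sqrt\delta$, and further states reduce it by up to order $1/\delta$. Given a common slot counter, local rewards attain the second line within a logarithmic factor, so the square-root penalty in (1) is not inherent in local rewards. The proofs concern the exact $n$-node process and use no renewal or decoupling approximation.

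Three ingredients are borrowed. Making a served node wait for the others is the idea behind batching bus arbiters [8], [9]. Letting $\kappa$ remaining nodes contend with probability $1/\kappa$ is standard in network initialization [10]. Lemma 1 adapts Molle's genie argument [11] to finitely many states. The contributions here are the grouped and paced schedule, its analysis, and the matching lower bounds.

Section II sets up the model. Section III presents the access schemes, and Section IV gives the lower bounds. Section V combines them and compares the result with [1]. Section VI concludes, and the proofs are in the appendices.

## II. System Model

There are $n\ge2$ saturated nodes and one receiver. In each slot $t=1,2,\dots$, a node stays silent, sends a data packet, or sends a request that carries no data. The outcome is *idle*, *success* or *collision* when zero, one or several nodes transmit. Let $N_{i,t}=1$ if Node $i$ delivers a data packet in slot $t$, and $N_{i,t}=0$ otherwise. A slot without a delivery is *lost*.

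### A. Finite-State Access Schemes

The common history $H_t$ consists of $t$, the outcomes before slot $t$, and any shared randomness. In an *$S$-state scheme*, Node $i$ begins slot $t$ in a private state $X_{i,t}\in\{1,\dots,S\}$. The distribution of its action depends on $(X_{i,t},H_t)$. The distribution of its next state depends on $X_{i,t}$, its action and $H_{t+1}$. These draws are independent across nodes. All nodes start in the same state and use the same rules, which may depend on $n$, $T$ and $\delta$.

A scheme uses *global rewards* if it does not distinguish idle slots from collisions. It uses *local rewards* if a node consults only the slot index and its own state, action and acknowledgement.

The strategies of [1] with cutoff phase $K$ have at most $K+2$ states: one for each backoff stage, and one for holding a reservation. Their reservation timer is a function of $H_t$. In particular, the strategy learned by MTOA-G has two states.

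### B. Network Throughput and Short-Term Fairness

Let $W(s)\in\mathbb R^n$ have entries $W_i(s)=\sum_{t=s+1}^{s+T}N_{i,t}$. Jain's index of this window is

$$
J_T(s)=\frac{\big(\sum_iW_i(s)\big)^2}{n\|W(s)\|^2},
$$

where $\|\cdot\|$ is the Euclidean norm, and $J_T(s)=0$ if $W(s)=0$. The network throughput and the mean index are

$$
\hat\lambda=\liminf_{t\to\infty}\frac1t\sum_{s=1}^t\sum_i\mathbb EN_{i,s},\qquad
\bar J_T=\liminf_{t\to\infty}\frac1t\sum_{s=0}^{t-1}\mathbb EJ_T(s).
$$

Define $\varepsilon^*$ as the infimum of $1-\hat\lambda$ over $S$-state schemes with $\bar J_T\ge1-\delta$. Set $\varepsilon^*=1$ if there is no such scheme.

The index in [1] is $J_T(0)$, evaluated by a steady-state formula. We average over $s$ so that a scheme cannot be fitted to a single window. Our achievable bounds also hold at $s=0$.

Let $\Pi$ be the projection that subtracts the mean of a vector from its entries. A window with counts $W$ and index $J$ satisfies

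$$
1-J\le\frac{\|W-a\mathbf 1\|^2}{na^2}\quad\text{for every }a>0, \tag{3}
$$

$$
\|\Pi W\|^2\le\frac{2(1-J)T^2}{n}\quad\text{if }J\ge\tfrac12, \tag{4}
$$

$$
1-J\ge\tfrac12\min\{1,\ n\|\Pi W\|^2/T^2\}. \tag{5}
$$

Inequality (3) holds because $1-J$ is the squared sine of the angle between $W$ and $\mathbf 1$. The other two follow from $\|\Pi W\|^2=(1-J)\|W\|^2$ and $J\|W\|^2\le T^2/n$.

## III. Grouped Round Access

With MTOA-G, every batch goes to a fresh random node, so imbalances accumulate. Grouped Round Access (GRA) prevents this by serving each node once per round. Each node also remembers roughly where in the round it belongs, and the rounds are paced so that a whole number of them fits in $T$ slots.

### A. GRA-G: Global Rewards

Choose integers $R\ge1$ and $1\le G\le n$, and set

$$
M=\Big\lfloor\frac T{Rn}\Big\rfloor-3,\qquad \rho=\frac{RnM}{T},\qquad g=\Big\lceil\frac nG\Big\rceil .
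$$

Assume that $M\ge1$. Fix group sizes $g_1,\dots,g_G\in\{\lfloor n/G\rfloor,g\}$ with sum $n$.

*1) Pacing.* Number the network's packets $j=1,2,\dots$ in order of delivery. Packet $j$ is released in slot $r_j=\lceil j/\rho\rceil$. All nodes are silent while the next packet is unreleased. They know its number from the global rewards.

*2) Rounds.* A round consists of turns $\gamma=1,\dots,G$. In turn $\gamma$, each of the $g_\gamma$ nodes with label $\gamma$ delivers $M$ packets. A node's first packet in the turn is *contended*: the $\kappa$ eligible nodes that have not yet won each transmit with probability $1/\kappa$ per slot, until one succeeds. The winner's other packets are sent without contention.

*3) Forming the groups.* All nodes start with label $G$. In turn $\gamma$ of the first round, all nodes that still have label $G$ are eligible, and $g_\gamma$ contentions are held. In every round, the winners of turn $\gamma$ take label $\gamma$ when the turn ends. Hence $\kappa$ is always a known function of $j$.

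*4) Modes.* The order of service depends on how many states are available.

- *Sequential mode.* Each winner sends all its $M$ packets before the next contention. The states are the $G$ labels, "sending" and "finished", so $G+2$ states suffice.
- *Interleaved mode* ($G\ge2$). All $g_\gamma$ contentions come first, and each winner stores its rank. The winners then make $M-1$ passes in rank order. The states are the labels and the ranks, so $G+g$ states suffice.
- *Free mode.* There are no groups or rounds. All $n$ nodes contend for every batch of $M$ packets. This is a paced version of MTOA-G and has two states.

**Theorem 1.** *If $M\ge1$, then in each mode GRA-G has throughput $\hat\lambda=\rho>1-4Rn/T$, and for every $s\ge0$,*

$$
\mathbb E[1-J_T(s)]\le\frac1{nR^2}\times
\begin{cases}
(\sqrt{Rn}+18/M)^2 & \text{in the free mode},\\
(\sqrt g+18/M)^2 & \text{in the sequential mode},\\
784\,g/M^2 & \text{in the interleaved mode}.
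\end{cases}
$$

*Proof:* See Appendix A.

At equal throughput, the bound on the unfairness has order $1/R$ in the free mode and $1/(GR^2)$ in the sequential mode. The gain arises because, apart from a small backlog, only the group whose turn is cut by the ends of the window is served unevenly.

### B. GRA-L: Local Rewards

With local rewards, the losers of a contention cannot tell that it has ended. GRA-L therefore gives each contention a fixed length $\nu$.

Divide every period of $T$ slots, in the same way, into $Rn$ frames of length $\lfloor T/(Rn)\rfloor$ or $\lceil T/(Rn)\rceil$. A frame has $\nu$ request slots, then $M'=\lfloor T/(Rn)\rfloor-\nu$ data slots, and at most one unused slot. Each frame carries one batch of the sequential mode.

In a request slot, each eligible node sends a request with probability $1/\kappa$. Here $\kappa$ is the value it would have if every earlier frame had produced a winner. An acknowledged node enters the state "sending". It transmits in all remaining request slots, which prevents a second winner, and then uses the data slots. The whole scheme restarts from its initial state every $\Lambda T$ slots, where $\Lambda$ is a positive integer.

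**Theorem 2.** *Suppose that $M'\ge1$, and let $\eta=\Lambda Rn(1-e^{-1})^\nu$. Then GRA-L uses local rewards and $G+2$ states, and*

$$
1-\hat\lambda\le\frac{(\nu+1)Rn}{T}+\eta,\qquad 1-\bar J_T\le\frac g{nR^2}+\frac1\Lambda+\eta .
$$

*Consequently, for $3\le S\le n$ and $0<\delta\le1/4$, the optimal loss among $S$-state schemes with local rewards is*

$$
O\Big(\frac nT\Big(1+\frac1{\sqrt{S\delta}}\Big)\log\frac T\delta\Big).
$$

*Proof:* See Appendix B.

## IV. Lower Bounds for Finite-State Random Access

The results of this section hold for every $S$-state scheme, including those that detect collisions and use shared randomness.

### A. Number of Nodes Served

Call a node *alone* if no other node has its state. Nodes that share a state can be separated only by risking a lost slot. The following lemma makes this precise.

**Lemma 1.** *Fix an interval of slots. Let $L$ be the number of lost slots in it, and let $D$ be the number of distinct nodes that deliver in it.*

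*(a) $\mathbb ED\le S+4\,\mathbb EL$.*

*(b) With probability at least $1-2\,\mathbb EL$, no slot is lost and every node that delivers was alone at the start of the interval.*

*Proof:* See Appendix C.

### B. Throughput Loss

**Theorem 3.** *Suppose that an $S$-state scheme has $1-\hat\lambda<\varepsilon$ and $1-\bar J_T<\delta$. Then:*

*(a) $4\varepsilon T\ge(1-\delta)n-S$.*

*If also $\varepsilon,\delta\le1/100$ and $S\le n/32$, then:*

*(b) $\delta\ge n^2/(6400\,ST^2)$;*

*(c) $\varepsilon T\ge n/(640\sqrt{S\delta})$, provided that $S\le\sqrt n/8$;*

*(d) $\varepsilon T\ge n/(5\cdot10^4\,\delta)$, provided that $S=2$.*

*Proof:* See Appendix D.

The idea behind (c) is that a sliding window stays balanced only if the nodes served now are nearly those served $T$ slots earlier. A typical node shares its state with about $n/S$ others, so the scheme cannot arrange this more finely than in groups of that size. In (d), the node holding the channel occupies one of the two states. All other nodes then share the second state, which erases the record of who has been served.

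## V. Optimal Throughput-Fairness Tradeoff

### A. Order of the Optimal Loss

Write $x\asymp y$ if $x/y$ lies between two positive absolute constants.

**Theorem 4.** *Let $n\ge64$, $T\ge1$ and $0<\delta\le1/4$.*

*(i) If $S=2$, then $\varepsilon^*\asymp\min\{1,\ n/(\delta T)\}$.*

*(ii) If $3\le S\le\sqrt n/8$, then $\varepsilon^*\asymp\min\big\{1,\ \frac nT\big(1+\frac1{\sqrt{S\delta}}\big)\big\}$. The upper bound holds for all $3\le S\le n$.*

*(iii) If $2\lceil\sqrt n\rceil\le S\le n/2$ and $\delta\ge2\cdot10^4\,n^2/(ST^2)$, then $\varepsilon^*\asymp\min\{1,\ n/T\}$.*

*The upper bounds need only global rewards.*

*Proof:* See Appendix E.

Part (iii) shows that a restriction of order $\sqrt n$ in (ii) is necessary. Beyond that point, a whole group can be ranked and interleaved. The condition on $\delta$ in (iii) also has the right order, for small loss and unfairness and $S\le n/32$, by Theorem 3(b).

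### B. Comparison with MTOA-L and MTOA-G

Table I uses the setting of [1], with $T=10^7$ and an index of at least $0.99$. The MTOA entries are the optimized throughputs reported there. The GRA entries are guarantees computed from Theorems 1 and 2.

**Table I. Throughput under the same fairness constraint**

| Scheme | Rewards | States | $n=100$ | $n=1000$ |
|---|---|---|---|---|
| MTOA-L [1] | local | 3 | 0.915 | 0.747 |
| GRA-L: $G=1$, $R=11$, $\Lambda=1000$, $\nu=52$ | local | 3 | 0.994 | 0.941 |
| MTOA-G [1] | global | 2 | 0.998 | 0.983 |
| GRA-G, sequential: $G=1$, $R=11$ | global | 3 | 0.9995 | 0.9966 |
| GRA-G, sequential: $G=20$, $R=3$ | global | 22 | 0.9999 | 0.9990 |

The "States" column counts private states only. Both GRA schemes also use the slot index, and GRA-G counts the deliveries. MTOA-G uses one common batch timer, and MTOA-L uses no common counter.

## VI. Conclusion

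For anonymous saturated nodes with a common history, we have determined the order of the optimal throughput loss under a sliding-window fairness constraint in the three ranges of (2). The tradeoff of MTOA-G is order-optimal with two private states. A third state changes the dependence on the fairness tolerance from $1/\delta$ to $1/\sqrt\delta$.

The constants in our bounds are far apart. We have not located the transition between $S=\sqrt n/8$ and $S=2\lceil\sqrt n\rceil$, or decided whether local rewards need the logarithmic factor in Theorem 2.

## Appendix A: Proof of Theorem 1

*1) Backlog.* Put $\beta=g$ in the interleaved mode and $\beta=1$ otherwise. At most $(j-l)/M+\beta$ of the packets $l,\dots,j$ are contended. In the free and sequential modes, this holds because contended packets are $M$ apart. In the interleaved mode, it holds because the number of contended packets among the first $x$ lies between $x/M$ and $x/M+g(1-1/M)$.

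Let $F_j$ be the number of failed contention slots for packet $j$, with $F_j=0$ if it is not contended. For contended packets, the $F_j$ are independent geometric variables with success probability $(1-1/\kappa)^{\kappa-1}\ge e^{-1}$. Hence

$$
\mathbb E(5/4)^{F_j}\le\frac{e^{-1}}{1-\frac54(1-e^{-1})}<(5/4)^3 .
$$

Take the contended packets $i\le j$ in decreasing order. Let $Y_j$ be the largest partial sum of their values $F_i-3$, including the empty sum. The maximal inequality for nonnegative supermartingales gives $\Pr\{Y_j\ge y\}\le(4/5)^y$. Therefore

$$
\mathbb EY_j^2\le\sum_{y\ge1}(2y-1)(4/5)^y=36 .
$$

The delivery slots satisfy $\tau_j=\max\{\tau_{j-1}+1,r_j\}+F_j$, with $\tau_0=0$. Thus

$$
\tau_j=\max_{1\le l\le j}\Big\{r_l+j-l+\sum_{i=l}^jF_i\Big\}.
$$

Since $r_j-r_l>(j-l)/\rho-1$ and $1/\rho\ge1+3/M$,

$$
\tau_j-r_j<1+\max_{1\le l\le j}\Big\{\sum_{i=l}^jF_i-\frac{3(j-l)}M\Big\}\le1+3\beta+Y_j .
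$$

By integrality, $\tau_j-r_j\le3\beta+Y_j$.

Exactly $x=\lfloor\rho s\rfloor$ packets are released by slot $s$. Let $B(s)$ be the number of them that are undelivered at the end of that slot. Each needs a further slot, so $B(s)\le\tau_x-r_x$ when $x\ge1$. It follows that

$$
\big(\mathbb EB(s)^2\big)^{1/2}\le3\beta+6\le9\beta\qquad\text{for all }s\ge0. \tag{6}
$$

Hence $\hat\lambda=\rho$. The inequality $M>T/(Rn)-4$ gives $\rho>1-4Rn/T$.

*2) Counts in a window.* Let $W^0$ count, for each node, its packets among $x+1,\dots,x+RnM$. Since $\lfloor\rho(s+T)\rfloor=x+RnM$,

$$
W(s)=W^0+w-w',
$$

where $w$ and $w'$ count runs of $B(s)$ and $B(s+T)$ consecutive packets.

In the free and sequential modes, (6) bounds the root mean squares of $\|w\|$ and $\|w'\|$ by 9.

In the interleaved mode, two packets of one node are at least $\lfloor n/G\rfloor\ge g/2$ positions apart, since $G\ge2$. A run of $\ell$ packets therefore has a count vector of squared norm at most $\ell(2\ell/g+1)$. By (6), both mean squares are at most $171g$.

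*3) The vector $W^0$.* In the free mode, the owners of the batches are independent and uniform. Each batch contributes a fixed number of packets to $W^0$, at most $M$, and these numbers sum to $RnM$. Hence $\mathbb EW^0=RM\mathbf 1$ and

$$
\mathbb E\|W^0-RM\mathbf 1\|^2\le RnM^2 .
$$

In the other two modes, packets $x+1$ and $x+RnM+1$ occupy the same position in the turn of one group, $R$ rounds apart. Every node outside that group has $W_i^0=RM$. A member of the group has $W_i^0=RM+a_i'-a_i$, where $a_i$ and $a_i'$ count its packets before that position in the two turns.

In the sequential mode, $|a_i'-a_i|\le M$, so $\|W^0-RM\mathbf 1\|\le M\sqrt g$. In the interleaved mode, $|a_i'-a_i|\le1$, so $\|W^0-RM\mathbf 1\|\le\sqrt g$.

The three bounds now follow from (3) with $a=RM$, Minkowski's inequality, and $1+2\sqrt{171}<28$. ∎

## Appendix B: Proof of Theorem 2

Call the time between two restarts a cycle. If all earlier frames of a cycle have produced a winner, then $\kappa$ is correct in the current frame. That frame has no winner with probability at most $(1-e^{-1})^\nu$. So all $\Lambda Rn$ frames of a cycle have winners with probability at least $1-\eta$.

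In such a cycle, the data slots form a pattern of period $T$. Every window inside the cycle contains exactly $RnM'\ge T-(\nu+1)Rn$ consecutive packets of the sequential order. Step 3 of Appendix A and (3) give $1-J\le g/(nR^2)$ for this window. At most a fraction $1/\Lambda$ of the windows cross a restart. Both inequalities follow.

For the last statement, take $G=S-2$, so that $g\le6n/S$. Take $R=\lceil\sqrt{18/(S\delta)}\,\rceil$ and $\Lambda=\lceil3/\delta\rceil$. Let $\nu$ be the least integer with

$$
\Lambda T(1-e^{-1})^\nu\le\frac{\delta}{3T}.
$$

Then $\nu=O(\log(T/\delta))$. If $M'<1$, then $(\nu+1)Rn>T$ and the claim is trivial. Otherwise $Rn\le T$ and $\eta\le\delta/(3T)$. Each of the three terms bounding $1-\bar J_T$ is then at most $\delta/3$, and the loss is $O(\nu Rn/T)$. ∎

## Appendix C: Proof of Lemma 1

Condition on the shared randomness and on the past up to the start of the interval, including the states at that time. Partition the nodes into at most $S$ *cells* according to these states. Number the nodes so that each cell consists of consecutive nodes.

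*1) The genie.* In each slot, a genie asks Nodes $1,2,\dots$ in turn whether they transmit. It stops at the second "yes", or when everyone has been asked. Each node that answers "yes" becomes a cell by itself. Every remaining cell is split into its asked and unasked parts, and empty cells are discarded.

The cells with at least two members always occupy disjoint ranges of indices. So at most one of them is split at the point where the genie stops. The number of cells therefore grows by at most 3 in a collision, and is unchanged in an idle slot. In a success, it grows by 1 if the winner's cell had at least two members, and is otherwise unchanged. Call a success of the first kind *splitting*.

*2) Conditional independence.* The genie's transcript determines the channel outcomes. Once the outcomes are fixed, the probability of a trajectory is a product of one factor for each node. Moreover, a given transcript occurs exactly when each node's actions agree with its own recorded answers.

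Conditional on the transcript so far, the nodes' next actions are therefore independent. Members of one cell have the same starting state and the same record of answers, so they transmit with the same probability.

*3) Splitting successes.* Given the transcript so far, let $Z$ count the transmitters in the next slot from cells with at least two members. Let $Z'$ count the other transmitters.

For a cell of size $m\ge2$, the probability of exactly one transmitter is $mp(1-p)^{m-1}\le1/2$. Suppose that two independent nonnegative integer variables equal 1 with probabilities $p_1,p_2\le1/2$. Their sum then equals 1 with probability at most $p_1(1-p_2)+p_2(1-p_1)\le1/2$. By induction over the cells, $\Pr\{Z=1\}\le1/2$. Hence

$$
\begin{aligned}
\Pr\{\text{splitting success}\}&=\Pr\{Z=1\}\Pr\{Z'=0\}\\
&\le\Pr\{Z\ne1\}\Pr\{Z'=0\}\le\Pr\{\text{slot is lost}\}.
\end{aligned}
$$

The expected number of splitting successes is thus at most $\mathbb EL$.

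Every node that delivers ends as a cell by itself. So $\mathbb ED\le S+3\,\mathbb EL+\mathbb EL$, which is (a). With probability at least $1-2\,\mathbb EL$, there is no lost slot and no splitting success. The cells then never change, and (b) follows. ∎

## Appendix D: Proof of Theorem 3

Choose $s$ uniformly from $\{T+1,\dots,T+t\}$, independently of the network. For large $t$, the hypotheses give

$$
\Pr\{\text{slot }s+u\text{ is lost}\}\le\varepsilon,\qquad \mathbb E[1-J_T(s+u)]\le\delta\qquad(|u|\le T).
$$

Call a window *good* if its index is at least $1/2$. By Markov's inequality and (4), each of these windows satisfies

$$
\Pr\{\text{not good}\}\le2\delta,\qquad \mathbb E\big[\|\Pi W\|^2\,\mathbb 1_{\text{good}}\big]\le2\delta T^2/n. \tag{7}
$$

### Part (a)

If $D$ distinct nodes deliver in a window, the Cauchy-Schwarz inequality gives $J\le D/n$. Lemma 1(a) then yields $(1-\delta)n\le S+4\varepsilon T$.

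From now on, assume that $\varepsilon,\delta\le1/100$ and $S\le n/32$. Part (a) gives

$$
\varepsilon T\ge n/5. \tag{8}
$$

### Parts (b) and (c)

Let $h$ be an integer such that

$$
1\le h\le T/50,\qquad k:=\min\{h,\ S+4\varepsilon h\}\le\frac n{32S}. \tag{9}
$$

We claim that

$$
h\le\tfrac54\,T\sqrt{\delta/S}. \tag{10}
$$

By Lemma 1(a), each block of $h$ slots used below has at most $k$ distinct delivering nodes in expectation.

*1) Nodes in rare states.* Put $m=n/(8S)$. Let $\mathcal Q$ be the set of nodes whose state at the start of slot $s+1$ is held by fewer than $m$ nodes. Then $|\mathcal Q|\le n/8$, and

$$
\sum_{i\in\mathcal Q}W_i(s)\le\frac T8+\sqrt{n/8}\;\|\Pi W(s)\| .
$$

The left side is also at most $T$. By (7), its expectation is at most

$$
\big(\tfrac18+\tfrac12\sqrt\delta+2\delta\big)T\le0.195\,T .
$$

The window contains $\lfloor T/h\rfloor\ge0.98\,T/h$ disjoint blocks of length $h$. Hence there is a fixed $u\in\{0,\dots,T-h\}$ such that $\mathcal Q$ delivers at most $0.2h$ packets in expectation in the block

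$$
I=\{s+u+1,\dots,s+u+h\}.
$$

*2) Many deliveries in $I$ come from new nodes.* Let $\mathcal B$ be the set of nodes that deliver in the earlier block $I-T$. Let $\mathcal A$ be the set of nodes that deliver in $I$ but not in $I-T$. Let $Y$ be the number of deliveries by $\mathcal A$ in $I$.

Condition on the past up to the start of slot $s+1$. This determines $\mathcal B$, since $I-T$ ends by slot $s$. By symmetry, nodes in the same state have the same conditional expected number of deliveries in $I$. For a node outside $\mathcal Q$, that number is at most $h/m$.

Thus $\mathcal B\setminus\mathcal Q$ delivers at most $kh/m\le h/4$ packets in $I$ in expectation. Therefore

$$
\mathbb EY\ge(1-\varepsilon-0.2-0.25)h\ge0.54\,h. \tag{11}
$$

*3) Fairness permits few such deliveries.* Put $\sigma=s+u-T$. The vector $W(\sigma+h)-W(\sigma)$ equals the counts in $I$ minus the counts in $I-T$. Its entries on $\mathcal A$ sum to $Y$, and its mean entry is at most $h/n$. Hence

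$$
Y\le\frac{|\mathcal A|h}n+\sqrt{|\mathcal A|}\,\big(\|\Pi W(\sigma)\|+\|\Pi W(\sigma+h)\|\big).
$$

Use this bound when both windows are good, and use $Y\le h$ otherwise. By (7), (9) and the Cauchy-Schwarz inequality,

$$
\mathbb EY\le\frac{kh}n+4\delta h+2T\sqrt{\frac{2k\delta}n}\le0.08\,h+\frac T2\sqrt{\frac\delta S}.
$$

Together with (11), this proves (10).

*4) Choice of $h$.* For (b), take $h=\lfloor n/(32S)\rfloor\ge n/(64S)$. Condition (9) holds because $k\le h$ and, by (8), $T\ge20n$. Then (10) gives $\delta\ge n^2/(6400\,ST^2)$.

For (c), take $h=\lfloor n/(256S\varepsilon)\rfloor\ge n/(512S\varepsilon)$. By (8), $h\le T/50$. Both $S$ and $4\varepsilon h$ are at most $n/(64S)$, so (9) holds. Then (10) gives $\varepsilon T\ge n/(640\sqrt{S\delta})$.

### Part (d)

Here $S=2$ and $n\ge64$, so at most one node is alone at any time. Write $W=W(s)$. Choose an ordered pair $(i,j)$ of distinct nodes uniformly and independently of everything else.

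*1) Random signs.* Cut the window just before every slot at whose start Nodes $i$ and $j$ have the same state. For each resulting segment $l$, let $d_l$ be the deliveries of $i$ minus those of $j$. Then $W_i-W_j=\sum_ld_l$.

Consider a segment that begins at a cut, and exchange the states and actions of $i$ and $j$ throughout it. Their states agree at its start. They agree again just after its end, unless the window ends there. The exchange therefore preserves the probability of the trajectory in the window, the channel outcomes and the cuts. It reverses the sign of $d_l$.

These exchanges commute, and only the first segment may fail to begin at a cut. A global change of sign does not affect an absolute value. So $|W_i-W_j|$ has the law of $|\Sigma|$, where $\Sigma=\sum_l\xi_ld_l$ and the $\xi_l$ are uniform signs, independent of each other and of $d$.

Given $d$, we have $\mathbb E\Sigma^2=\|d\|^2$ and $\mathbb E\Sigma^4\le3\|d\|^4$. The Paley-Zygmund inequality gives $\Sigma^2\ge\|d\|^2/4$ with conditional probability at least $3/16$.

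Also, $\|\Pi W\|^2$ equals $(n-1)/2$ times the average of $(W_i-W_j)^2$ over pairs. By (5) and the concavity of $\min\{1,\cdot\}$,

$$
\delta\ge\frac12\,\mathbb E\min\Big\{1,\frac{n^2(W_i-W_j)^2}{4T^2}\Big\}\ge\frac3{32}\,\mathbb E\min\Big\{1,\frac{n^2\|d\|^2}{16T^2}\Big\}. \tag{12}
$$

*2) Clean blocks.* Put $\theta=\lfloor1/(100\varepsilon)\rfloor$. Then $\theta\ge1/(200\varepsilon)$, and (8) gives $\theta\le T/(20n)$. Divide the window into blocks of $\theta$ slots and a shorter remainder.

Call a block *clean* if a single node, its owner, delivers in every slot and is alone at the start of every slot. Apply Lemma 1(b) to the block and to each of its slots. This shows that a block fails to be clean with probability at most $4\varepsilon\theta\le1/25$.

Let $U_i$ count the deliveries of Node $i$ outside clean blocks. The expected number of slots outside clean blocks is at most $T/25+\theta\le T/20$. Hence

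$$
\mathbb E[U_i+2U_j]\le0.15\,T/n. \tag{13}
$$

A clean block of $i$ or $j$ lies within one segment. Call a clean block of $i$ *mixed* if its segment also contains a clean block of $j$.

A clean block of any third node forces a cut. So if a block is mixed, then $j$ owns the nearest clean block not owned by $i$, on its left or on its right. For a given block, this leaves at most two choices of $j$. The number $V$ of slots in mixed blocks therefore satisfies

$$
\mathbb EV\le\frac2{n-1}\cdot\frac Tn\le0.04\,T/n. \tag{14}
$$

*3) A lower bound on $\|d\|$.* Consider a segment $l$ with no clean block of $j$. Suppose that it contains $c$ clean blocks of $i$ and $z$ deliveries of $j$. Then $d_l\ge\theta c-z$. For $c\ge1$,

$$
d_l^2\ge2\theta d_l-\theta^2\ge\theta(\theta c-2z).
$$

The resulting bound $d_l^2\ge\theta(\theta c-2z)$ is trivial for $c=0$. Summing over these segments gives $\|d\|^2\ge\theta Z$, where

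$$
Z=\min\{W_i,T/n\}-U_i-2U_j-V .
$$

Let $\bar W\le T/n$ be the mean entry of $W$. The average of $(\bar W-W_i)_+$ over $i$ is at most $\|\Pi W\|/(2\sqrt n)$, and also at most $T/n$. By (7),

$$
\mathbb E\min\{W_i,T/n\}\ge\mathbb E\min\{W_i,\bar W\}\ge\big(1-\varepsilon-\sqrt{\delta/2}-2\delta\big)\frac Tn\ge0.89\,\frac Tn .
$$

With (13) and (14), this gives $\mathbb EZ\ge0.7\,T/n$.

Since $\theta Z\le T^2/n^2$, inequality (12) yields

$$
\delta\ge\frac3{512}\cdot\frac{n^2\theta}{T^2}\,\mathbb EZ\ge\frac{\theta n}{250\,T}\ge\frac n{5\cdot10^4\,\varepsilon T}.
$$

This proves (d). ∎

## Appendix E: Proof of Theorem 4

*1) Lower bounds.* If no scheme is feasible, then $\varepsilon^*=1$ and there is nothing to prove. Otherwise, apply Theorem 3 with its two parameters decreasing to $\varepsilon^*$ and $\delta$. In all three cases $S\le n/2$, so part (a) gives $\varepsilon^*\ge n/(16T)$.

This settles (iii). It also settles (i) and (ii) when $\delta\ge1/100$. If $\varepsilon^*\ge1/100$, the lower bounds are immediate. In the remaining case, $S\le n/32$ holds in both (i) and (ii), and parts (d) and (c) supply the missing terms.

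*2) Upper bounds.* Apply Theorem 1 with the following choices.

- For (i), use the free mode with $R=\lceil11/\delta\rceil$. Since $n\ge64$, the unfairness is at most $(1+18/8)^2/R\le\delta$.
- For (ii), use the sequential mode with $G=S-2$ and $R=\lceil47/\sqrt{S\delta}\,\rceil$. For every $3\le S\le n$, we have $g\le6n/S$. The unfairness is at most $361g/(nR^2)\le\delta$.
- For (iii), use the interleaved mode with $G=\lfloor S/2\rfloor$ and $R=1$. Then $g\le\lceil\sqrt n\rceil\le G$, so $G+g\le S$, and again $g\le6n/S$. If $T\ge8n$, then $M\ge T/(2n)$. The unfairness is at most $18816\,n^2/(ST^2)\le\delta$.

In each case, if $T\ge8Rn$, then $M\ge1$ and the loss is below $4Rn/T$, which has the stated order. If $T<8Rn$, the stated order is a constant, and $\varepsilon^*\le1$ suffices. ∎
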